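# The Number of Local Optima of Most Relevant Explanation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local search methods for Most Relevant Explanation (MRE) move through the lattice of partial instantiations of $n$ target variables and halt at any local optimum of the generalized Bayes factor. We ask how many strict local optima this lattice can have, assuming that every full instantiation has positive posterior probability. For binary targets the maximum is $(1/5+o(1))3^n$. This is exponentially more than the number of full instantiations, but less than the $3^{n-1}$ that an arbitrary score allows. For targets with a fixed number $d$ of states the maximum is $\Theta((d+1)^n)$, and the leading constant is within a factor $1-O(d^{-1/3})$ of that for arbitrary scores. These lower bounds hold on polytrees with independent targets. For fixed $d$ and every $0<\varepsilon\le 1/2$, we also determine, up to a factor polynomial in $n$, the maximum number of local optima that beat all their neighbors by a factor $1+\varepsilon$.

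## 1 Introduction

Most Relevant Explanation (MRE) explains evidence in a Bayesian network by a partial instantiation of the target variables with the largest generalized Bayes factor (Yuan & Lu 2008; Yuan, Lim, & Lu 2011). The problem is NP-hard (Yuan, Lim, & Littman 2011), and exact algorithms rely on branch and bound (Zhu & Yuan 2016). Lim and Yuan (2010) arranged the candidate solutions in a lattice and proposed greedy searches on it, following the success of local search for MAP (Park & Darwiche 2001). Their searches found the optimum in most test cases, and they traced some of the failures to local maxima.

How many local maxima can this lattice have? For an unconstrained score the corresponding question is classical and easy: a function on the Boolean cube has at most $2^{n-1}$ strict peaks, and parity attains the bound (Haldane 1931). The MRE score is far from unconstrained. With $n$ targets of $d$ states each, fewer than $2d^n$ parameters determine all $(d+1)^n-1$ scores. Moreover, the likelihood of a partial instantiation is an average of the likelihoods of its extensions, so one of them is always at least as likely to produce the evidence. One might therefore expect the number of local optima to stay close to $d^n$.

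We show that it can be a constant fraction of $(d+1)^n$. Throughout, local optima are strict and all full instantiations have positive posterior probability. For binary targets the largest possible fraction tends to exactly $1/5$, whereas arbitrary scores reach $1/3$. As the number of states grows, the gap between MRE and arbitrary scores vanishes. We then determine, up to polynomial factors for fixed $d$, how the count falls when a local optimum must win by a prescribed margin.

We know of no earlier bounds of this kind for MRE. The closest counting problem concerns prime implicants, which are also subcubes defined by a local maximality condition. Their maximum number is $\Omega(3^n/n)$ and $O(3^n/\sqrt n)$ (Chandra & Markowsky 1978), so local optima of MRE can be more numerous. Our upper bound is related to the study of induced subgraphs of the cube without 4-cycles (Johnson & Entringer 1989), and its degree argument resembles the usual proof of Mantel's theorem.

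Section 2 defines the lattice and its local optima. Section 3 proves the upper bounds. Section 4 constructs networks with many local optima and follows the searches of Lim and Yuan on one of them. Section 5 treats local optima with a margin.

## 2 Most Relevant Explanation

Let $X_1,\dots,X_n$ be target variables with $d\ge2$ states each, and let $\mathbf e$ be the evidence. We assume that $P(\mathbf t,\mathbf e)>0$ for every full instantiation $\mathbf t$ of the targets, so that all scores are finite and positive.

**Definition 1.** *An* explanation *$\mathbf x$ instantiates a nonempty subset of the targets. The other targets are* free. *Its* generalized Bayes factor *is*
$$GBF(\mathbf x)=P(\mathbf e\mid\mathbf x)/P(\mathbf e\mid\overline{\mathbf x}),$$
*where $\overline{\mathbf x}$ is the complement of the event $\mathbf x$. MRE asks for an explanation with maximum GBF.*

The lattice of Lim and Yuan gives an explanation three kinds of neighbors. An *extension* instantiates one more target. A *variant* changes the state of one instantiated target. A *reduction* frees one instantiated target, provided that another remains instantiated.

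**Definition 2.** *A* local optimum *is an explanation whose GBF is strictly greater than that of every neighbor. We write $L(n,d)$ for the maximum number of local optima over all networks and evidence as above.*

Strictness is needed, since irrelevant evidence gives every explanation the score 1.

We abbreviate the prior, posterior and likelihood as $p(\mathbf x)=P(\mathbf x)$, $q(\mathbf x)=P(\mathbf x\mid\mathbf e)$ and $\ell(\mathbf x)=P(\mathbf e\mid\mathbf x)$. Then $q/p=\ell/P(\mathbf e)$, and

$$GBF=\frac{q(1-p)}{p(1-q)},\qquad P(\mathbf e\mid\overline{\mathbf x})=P(\mathbf e)-\bigl(\ell-P(\mathbf e)\bigr)\frac{p}{1-p}.\tag{1}$$

We use two consequences of (1).

- **Monotonicity.** $GBF>1$ if and only if $\ell>P(\mathbf e)$. In that range $GBF\ge\ell/P(\mathbf e)$, and GBF is strictly increasing in each of $\ell$ and $p$.
- **Level curves.** Let $h_t(p)=tp/(1+(t-1)p)$. Then $GBF=t$ if and only if $q=h_t(p)$, and $GBF<t$ if and only if $q<h_t(p)$. We have $h_t(0)=0$. On $[0,1]$, the function $h_t$ is concave for $t\ge1$ and convex for $t\le1$.

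## 3 Upper Bounds on the Number of Local Optima

Explanations that agree on $X_2,\dots,X_n$, including which of these are free, are pairwise neighbors. Hence

$$L(n,d)\le(d+1)^{n-1}.\tag{2}$$

An arbitrary score can attain (2). Code a free target by $0$ and the states by $1,\dots,d$, and give score 1 when the codes sum to 1 modulo $d+1$ and score 0 otherwise. This section shows that GBF cannot do so for binary targets and large $n$.

The first step replaces comparisons of GBF by comparisons of likelihood. It is in the spirit of the condition of Yuan, Lim, and Lu (2011) for when adding variables lowers the score.

**Lemma 1.** *Suppose the targets are binary. Let $\mathbf x$ be a local optimum with at least one free and at least two instantiated targets. Then $\ell(\mathbf c)>\ell(\mathbf y)$ for every extension $\mathbf c$ and every variant $\mathbf y$ of $\mathbf x$. In particular, $\ell(\mathbf x)>\ell(\mathbf y)$.*

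Proof. Let $t=GBF(\mathbf x)$ and $h=h_t$. Let $\mathbf c'$ be the other extension by the same target as $\mathbf c$, so that $\mathbf x$ is the disjoint union of $\mathbf c$ and $\mathbf c'$.

If $t\le1$, then $h$ is convex and therefore superadditive. This gives the contradiction
$$q(\mathbf x)=q(\mathbf c)+q(\mathbf c')<h(p(\mathbf c))+h(p(\mathbf c'))\le h(p(\mathbf x))=q(\mathbf x).$$
So $t>1$ and $h$ is concave. Let $\kappa=h'(p(\mathbf x))$. Since $\mathbf x$ beats $\mathbf c'$,
$$q(\mathbf c)=q(\mathbf x)-q(\mathbf c')>h(p(\mathbf x))-h(p(\mathbf x)-p(\mathbf c))\ge\kappa\,p(\mathbf c).$$
The disjoint union of $\mathbf x$ and $\mathbf y$ is a reduction of $\mathbf x$. Since $\mathbf x$ beats it,
$$q(\mathbf y)<h(p(\mathbf x)+p(\mathbf y))-h(p(\mathbf x))\le\kappa\,p(\mathbf y).$$
Thus $\ell(\mathbf c)>\kappa P(\mathbf e)>\ell(\mathbf y)$. Finally, $\ell(\mathbf x)$ is a weighted average of $\ell(\mathbf c)$ and $\ell(\mathbf c')$. □

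The next lemma is the main step. It relates consecutive levels of the lattice.

**Lemma 2.** *Suppose the targets are binary, and let $\alpha_k$ be the fraction of the $k$-variable explanations that are local optima. For $3\le k\le n-1$,*
$$2\alpha_k+3\alpha_{k-1}\le1+4/k.$$

Proof. Fix a set $T$ of $k$ targets. Its instantiations are the vertices of a $k$-dimensional cube. We identify an instantiation of $T\setminus\{X_i\}$ with the edge joining its two extensions by $X_i$. The likelihood of an edge is a weighted average of the likelihoods of its endpoints. The variants of an edge are the opposite edges in the $k-1$ squares containing it.

Call a vertex or edge *optimal* if it is a local optimum of the whole lattice. Let $\alpha$ and $\beta$ be the fractions of vertices and edges that are optimal. For a vertex $v$, define:

- $a(v)$ as the fraction of its $k$ edges that are optimal;
- $b(v)$ as the fraction of its $k$ edges that are not optimal and lead to a vertex of strictly smaller likelihood.

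Let $\mathbb E$ denote the average over vertices. An optimal edge is counted at both endpoints, and any other edge at no more than one. Therefore
$$\mathbb E[a]=\beta,\qquad\mathbb E[b]\le(1-\beta)/2.\tag{3}$$

We claim that every optimal edge $vv'$ satisfies
$$b(v)+b(v')\ge1-1/k.\tag{4}$$
Take a square containing $vv'$, with opposite edge $ww'$, where $w$ is adjacent to $v$. By symmetry assume $\ell(w)\le\ell(w')$. Lemma 1 gives
$$\ell(w)\le\ell(ww')<\min\{\ell(v),\ell(v')\}.$$
So $w$ has the smallest likelihood in the square, and $\ell(w)<\ell(v)$. The edge $vw$ is not optimal, because its extension $w$ has likelihood at most that of its variant $v'w'$. Hence $vw$ is counted in $b(v)$. The $k-1$ squares supply distinct edges, which proves (4).

Summing (4) over the $\beta k2^{k-1}$ optimal edges gives
$$\mathbb E[ab]\ge\frac\beta2\Bigl(1-\frac1k\Bigr).\tag{5}$$

Every vertex has $a+b\le1$, and so $a+b\ge(a+b)^2\ge4ab$. An optimal vertex has $a=0$, because two neighbors cannot both be local optima, and it has $b=1$ by Lemma 1. Thus at every vertex
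$$a+b\ge4ab+\mathbf 1[\text{the vertex is optimal}].$$
Averaging and using (3) and (5), we obtain
$$\beta+\frac{1-\beta}{2}\ge2\beta\Bigl(1-\frac1k\Bigr)+\alpha.$$
This rearranges to $2\alpha+3\beta\le1+4\beta/k$. Averaging over $T$ turns $\alpha$ into $\alpha_k$ and $\beta$ into $\alpha_{k-1}$. □

**Theorem 1.** $L(n,2)\le\bigl(\tfrac15+O(n^{-1/2})\bigr)3^n$.

Proof. Let $w_k=\binom nk2^k/3^n$, and put $\alpha_0=\alpha_{-1}=0$. The number of local optima divided by $3^n$ is $A=\sum_kw_k\alpha_k$. Shifting the index in one sum gives
$$5A\le\sum_kw_k(2\alpha_k+3\alpha_{k-1})+3\sum_k|w_{k+1}-w_k|.$$
The weights $w_k$ form the binomial distribution with parameters $n$ and $2/3$. The indices $k\le2$ and $k=n$ have exponentially small total weight, and $\sum_{k\ge1}w_k/k=O(1/n)$. By Lemma 2, the first sum is at most $1+O(1/n)$. By unimodality, the second is at most $2\max_kw_k=O(n^{-1/2})$. □

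## 4 Networks with Many Local Optima

A partial explanation beats its extensions if it has GBF above 1 and the same likelihood as all of them. We need such ties at a constant fraction of the lattice, while changing or deleting a variable still lowers the score. Eigenfunctions of random walks on finite groups provide both properties.

### 4.1 A General Construction

Let $G$ be a finite abelian group, let $S\subseteq G\setminus\{0\}$ have $d$ elements, and let $\pi$ be a strictly positive distribution on $S$. Suppose that $F:G\to[-1,1]$ and $0<\lambda<1$ satisfy:

- (a) $F(0)=1$, and $F(\gamma)<1$ for $\gamma\ne0$;
- (b) $\sum_{s\in S}\pi_sF(\gamma+s)=\lambda F(\gamma)$ for every $\gamma\in G$;
- (c) $F(s)=\lambda$ for every $s\in S$.

Let the targets be independent root variables with states $S$ and prior $\pi$. Add a chain of auxiliary variables holding the running sums $X_1+\dots+X_i$. Give the last of them a binary child, observed as $\mathbf e$, with
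$$P(\mathbf e\mid X_1,\dots,X_n)=\tfrac12+\tfrac14F(X_1+\dots+X_n).$$
This network is a polytree with at most two parents per node and at most $|G|$ states per variable. Write $\Sigma(\mathbf x)$ for the sum of the states instantiated in $\mathbf x$.

**Lemma 3.** *There is a constant $k_0$, independent of $n$, such that every explanation with $\Sigma(\mathbf x)=0$ and at least $k_0$ instantiated targets is a local optimum. The network has at least $(1/|G|-o(1))(d+1)^n$ local optima, where the $o(1)$ term is exponentially small in $n$.*

Proof. By (b), an explanation $\mathbf x$ with $m$ free targets has
$$\ell(\mathbf x)=\tfrac12+\tfrac14\lambda^mF(\Sigma(\mathbf x)),\qquad\text{while}\qquad P(\mathbf e)=\tfrac12+\tfrac14\lambda^n.\tag{6}$$
Let $\theta=\max_{\gamma\neq0}F(\gamma)$, so that $\lambda\le\theta<1$. Choose $k_0$ such that
$$\eta=(\max_s\pi_s)^{k_0-1}<(1-\theta)/3.$$
Suppose that $\Sigma(\mathbf x)=0$ and $n-m\ge k_0$. Then $\ell(\mathbf x)=\frac12+\frac14\lambda^m>P(\mathbf e)$.

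By (c), every extension has the same likelihood as $\mathbf x$. It has a smaller prior, so it has a smaller GBF.

Now let $\mathbf y$ be a variant or a reduction. It has at least $m$ free targets and $\Sigma(\mathbf y)\ne0$. Since $\ell(\mathbf x)\le3/4$,
$$\ell(\mathbf y)\le\tfrac12+\tfrac14\theta\lambda^m\le\ell(\mathbf x)\Bigl(1-\frac{(1-\theta)\lambda^m}{3}\Bigr).$$
Also $p(\mathbf y)\le\eta<1/2$ and $\ell(\mathbf y)-P(\mathbf e)\le\lambda^m/4$. Equation (1) and $P(\mathbf e)\ge1/2$ then give
$$P(\mathbf e\mid\overline{\mathbf y})\ge P(\mathbf e)-\eta\lambda^m/2\ge P(\mathbf e)(1-\eta\lambda^m).$$
By the choice of $\eta$, we get $GBF(\mathbf y)<\ell(\mathbf x)/P(\mathbf e)\le GBF(\mathbf x)$.

It remains to count. Summing over the characters $\chi$ of $G$, the number of partial instantiations with $\Sigma=0$ is
$$\frac1{|G|}\sum_\chi\Bigl(1+\sum_{s\in S}\chi(s)\Bigr)^n.$$
A character equal to 1 on $S$ contributes $(d+1)^n$ to the sum, and the trivial character is one of these. For every other character, $|1+\sum_s\chi(s)|<d+1$. Only polynomially many instantiations have fewer than $k_0$ variables. □

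Local optimality is a finite set of strict inequalities. The bound therefore persists when any irrational probabilities are replaced by sufficiently close rational ones.

### 4.2 Binary Targets

**Theorem 2.** $L(n,2)=\bigl(\tfrac15+O(n^{-1/2})\bigr)3^n$. *The lower bound holds on polytrees with independent, uniformly distributed targets.*

Proof. Take $G=\mathbb Z_5$, $S=\{+1,-1\}$, uniform $\pi$, and
$$F(\gamma)=\cos(2\pi\gamma/5),\qquad\lambda=\cos72^\circ.$$
Conditions (a) and (c) are immediate, and (b) is the addition formula for the cosine. Lemma 3 gives the lower bound, and Theorem 1 gives the upper bound. □

We call this network the *pentagon network*.

### 4.3 Targets with More States

**Theorem 3.** *For every fixed $d\ge2$, as $n\to\infty$,*
$$\frac{1-o(1)}{2d+2}\le\frac{L(n,d)}{(d+1)^n}\le\frac1{d+1}.$$
*If $d>11^3$, the denominator $2d+2$ can be replaced by $(d^{1/3}+2)^3=d\,(1+O(d^{-1/3}))$. Both lower bounds hold on polytrees with independent targets.*

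Proof. The upper bound is (2). For the lower bounds, define $f_r$ on $\mathbb Z_r$ by $f_r(0)=1$ and $f_r(a)=-1/(r-1)$ for $a\ne0$. Its values sum to zero, so
$$\frac1{r-1}\sum_{s\ne0}f_r(a+s)=-\frac{f_r(a)}{r-1}.\tag{7}$$

For the first bound, take $G=\mathbb Z_2\times\mathbb Z_{d+1}$, $S=\{(1,s):s\ne0\}$, uniform $\pi$, and $F(a,b)=f_2(a)f_{d+1}(b)$. Conditions (a)–(c) hold with $\lambda=1/d$, using (7) for (b). Lemma 3 applies with $|G|=2d+2$.

For the second bound, let $u=\lceil d^{1/3}\rceil\ge12$, $G=\mathbb Z_{u+1}^3$, $f=f_{u+1}$, and
$$F(a,b,c)=\tfrac13\bigl(f(a)f(b)+f(a)f(c)+f(b)f(c)\bigr),\qquad\lambda=u^{-2}.$$
Conditions (a) and (c) hold for any $S\subseteq\{1,\dots,u\}^3$. By (7), condition (b) holds whenever each of the three two-coordinate marginals of $\pi$ is uniform on $\{1,\dots,u\}^2$. We need such a distribution whose support has exactly $d$ points.

Let $S_0$ consist of the triples whose coordinate sum modulo $u$ is not $0$, $1$ or $2$. The uniform distribution on $S_0$ has the required marginals, and
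$$|S_0|=u^3-3u^2\le(u-1)^3<d\le u^3.$$
Form $S$ by adding any $d-|S_0|$ further triples. For each added triple $(a,b,c)$, consider the eight points
$$(a+3i,\;b+3j,\;c+3k),\qquad i,j,k\in\{0,1\},$$
with coordinates reduced modulo $u$ into $\{1,\dots,u\}$. Seven of them have coordinate sum between $3$ and $11$ modulo $u$, and so lie in $S_0$. Add mass $(-1)^{i+j+k}\delta$ at each of the eight points. This preserves all two-coordinate marginals. For sufficiently small $\delta>0$, the final distribution is positive exactly on $S$.

Lemma 3 now applies with $|G|=(u+1)^3<(d^{1/3}+2)^3$. □

### 4.4 Behavior of the Local Search Methods

The *forward search* of Lim and Yuan repeatedly moves to the best improving extension or variant. It starts either from the empty instantiation, which we rank below all explanations, or from each target in its most probable state. Their *forward-backward search* then moves to improving reductions and variants. Their *partial exhaustive search* instead tries all explanations over the variables that forward search selected. Each is stopped early by the local optima of the pentagon network, and uniformly random starts fare little better.

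**Proposition 1.** *On the pentagon network, the optimal GBF is at least $3/2-o(1)$. For any way of breaking ties:*

1. *All three methods, with either initialization, return a two-variable explanation with GBF $1+O(\lambda^n)$.*
2. *From a uniformly random explanation, with probability $1-e^{-\Omega(n)}$, forward search makes at most one move and stops at a local optimum with GBF $1+e^{-\Omega(n)}$.*

Proof. For $n\ge4$, some full instantiation has $\Sigma=0$ in $\mathbb Z_5$. By (6), its GBF is at least $(3/4)/P(\mathbf e)=3/2-o(1)$.

By (6), every singleton has GBF 1. A pair with equal signs has GBF below 1, and a pair with opposite signs has GBF above 1. Forward search therefore reaches a pair with opposite signs. Its extensions have the same likelihood and a smaller prior, so it is a local optimum. It is also best among the explanations over its two variables. Equations (1) and (6) give its score, which proves the first claim.

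With probability $1-e^{-\Omega(n)}$, a random explanation $\mathbf x$ has at least $n/4$ free targets and at least $n/4$ targets of each sign. Let $m$ be its number of free targets, and take $n$ large. There are three cases.

- If $\Sigma(\mathbf x)=0$, then $\mathbf x$ is a local optimum by Lemma 3.
- If $\Sigma(\mathbf x)=\pm1$, some extension has sum $0$. It is a local optimum, so it beats $\mathbf x$. Every extension or variant with nonzero sum has likelihood and prior at most those of $\mathbf x$, and $\ell(\mathbf x)>P(\mathbf e)$. None of these improves on $\mathbf x$.
- If $\Sigma(\mathbf x)=\pm2$, then $GBF(\mathbf x)<1$, and some variant has sum $0$ and likelihood $\frac12+\frac14\lambda^m$. No extension or variant has a larger likelihood or prior. Only variants with sum $0$ match it in both.

In each case the search stops after at most one move, at a local optimum with at least $n/4-1$ free targets. Its GBF is $1+O(\lambda^{n/4})$. □

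## 5 Local Optima with a Margin

Most local optima in Section 4 win by very little. We now measure how far this is unavoidable. Call $\mathbf x$ an *$\varepsilon$-robust* local optimum if $GBF(\mathbf x)\ge(1+\varepsilon)GBF(\mathbf y)$ for every neighbor $\mathbf y$. Let $L_\varepsilon(n,d)$ be their maximum number, and put
$$B=d^n+\sum_{k=1}^{n-1}\binom nk\min\{d^k,1/\varepsilon\}.$$

**Theorem 4.** *For every fixed $d\ge2$ there is a constant $K$ such that, for all sufficiently large $n$ and all $0<\varepsilon\le1/2$,*
$$B/n^K\le L_\varepsilon(n,d)\le2B.$$

Proof. *Upper bound.* An explanation $\mathbf x$ with a free target has an extension $\mathbf c$ with $q(\mathbf c)/p(\mathbf c)\ge q(\mathbf x)/p(\mathbf x)$. By (1),
$$GBF(\mathbf c)\ge\frac{q(\mathbf x)}{p(\mathbf x)}\bigl(1-p(\mathbf x)\bigr)=\bigl(1-q(\mathbf x)\bigr)GBF(\mathbf x).$$
If $\mathbf x$ is $\varepsilon$-robust, it follows that $q(\mathbf x)\ge\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. The instantiations of a given set of $k$ targets are disjoint events, so at most $\min\{d^k,2/\varepsilon\}$ of them qualify. Summing over the sets and adding the $d^n$ full instantiations gives at most $2B$.

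*Lower bound.* The expression $B$ has $n$ terms, so it suffices to achieve each of them up to a polynomial factor.

For the first term, take independent uniform targets in $\mathbb Z_d$. Let the evidence have probability $3/4$ if their sum is $0$, and $1/4$ otherwise. The $d^{n-1}$ full instantiations with sum $0$ have GBF at least $3/2$, and all other explanations have GBF at most 1.

Now fix $1\le k<n$, and let $R=\min\{d^k,1/\varepsilon\}$ and $C=2d+6$. If $R\le n^{3C}$, then $\binom nkR\le d^nn^{3C}$, and the first construction suffices. Assume $R>n^{3C}$. For large $n$ this implies $k\ge d$.

*Choice of the prior.* A *type* is a vector of positive integers $(k_1,\dots,k_d)$ with sum $k$. For a type, put $\pi_s=k_s/k$ and $\rho=\prod_s\pi_s^{k_s}$. We use the standard estimates (Cover & Thomas 2006, Chapter 11)
$$\frac{1}{(k+1)^d\rho}\le\frac{k!}{k_1!\cdots k_d!}\le\frac1\rho.\tag{8}$$
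The type $(k-d+1,1,\dots,1)$ has $1/\rho\le(en)^d\le R/n^C$. The most balanced type has the largest multinomial coefficient, so by (8) it has $1/\rho\ge d^k/(k+1)^d\ge R/n^C$. We can pass from the first to the second by moving one unit at a time, and each move multiplies $1/\rho$ by at most $en\le n^2$. Hence some type satisfies
$$R/n^{C+2}\le1/\rho\le R/n^C.$$
For this type, $4n^3\varepsilon\le\rho\le1/(4n^5)$.

*The network.* Let the targets be independent with prior $\pi$. Let $N(\mathbf y)\in\mathbb Z^d$ count the occurrences of each state in $\mathbf y$. For full instantiations $\mathbf t$, set
$$P(\mathbf e\mid\mathbf t)=1-\frac{\|N(\mathbf t)-(n-1)\pi\|^2}{4n^2}\in[1/2,1].$$
Write $V=1-\|\pi\|^2$. Then $V\ge1/k$, since $1-\pi_s\ge1/k$ for every $s$. Separating mean and variance shows that an instantiation $\mathbf y$ with $m$ free targets has $\ell(\mathbf y)=1-D(\mathbf y)/(4n^2)$, where
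$$D(\mathbf y)=\|N(\mathbf y)+m\pi-(n-1)\pi\|^2+mV.$$

We show that every $\mathbf x$ with $N(\mathbf x)=k\pi$ is $\varepsilon$-robust. It has $p(\mathbf x)=\rho$ and $D(\mathbf x)=\|\pi\|^2+(n-k)V$. The empty instantiation has $D=\|\pi\|^2+nV$, so
$$\ell(\mathbf x)-P(\mathbf e)=kV/(4n^2)\ge1/(4n^2).$$

An extension $\mathbf c$ has $D(\mathbf c)=1+(n-k-1)V=D(\mathbf x)$ and $p(\mathbf c)\le(1-1/n)\rho$. Thus $\ell(\mathbf c)=\ell(\mathbf x)$, and (1) gives
$$P(\mathbf e\mid\overline{\mathbf c})-P(\mathbf e\mid\overline{\mathbf x})\ge\rho/(4n^3)\ge\varepsilon.$$
Since $P(\mathbf e\mid\overline{\mathbf x})\le1$, we obtain $GBF(\mathbf x)\ge(1+\varepsilon)GBF(\mathbf c)$.

Changing a state from $s$ to $s'$ increases $D$ by $2+2\pi_{s'}-2\pi_s\ge2/n$. A reduction averages $\mathbf x$ with variants of total weight at least $1/n$, so it increases $D$ by at least $2/n^2$. Put $z=1/(4n^4)$. Every variant or reduction $\mathbf y$ then satisfies
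$$\ell(\mathbf y)\le(1-2z)\,\ell(\mathbf x),\qquad p(\mathbf y)\le n\rho\le z.$$
All likelihoods lie in $[1/2,1]$, so $P(\mathbf e\mid\overline{\mathbf y})\ge P(\mathbf e)-z/2\ge(1-z)P(\mathbf e)$. Therefore
$$GBF(\mathbf y)\le\frac{1-2z}{1-z}\cdot\frac{\ell(\mathbf x)}{P(\mathbf e)}\le(1-z)\,GBF(\mathbf x).$$
As $z\ge\varepsilon$, the explanation $\mathbf x$ is $\varepsilon$-robust.

By (8), there are at least $\binom nkR\big/\bigl((n+1)^dn^{C+2}\bigr)$ such explanations. □

Since $B\le d^n+2^n/\varepsilon$, robust local optima can outnumber the full instantiations exponentially only when the margin is exponentially small. At the other end, $\varepsilon=d^{-dn/(d+1)}$ already permits $(d+1)^n$ of them, up to a polynomial factor.

## 6 Concluding Remarks

The generalized Bayes factor can have strict local optima at a constant fraction of the MRE lattice, even on polytrees with independent targets. Under our positivity assumption, the largest fraction tends to $1/5$ for binary targets. For many states it is asymptotically the fraction $1/(d+1)$ available to an arbitrary score. We have not determined the exact constant for any fixed $d\ge3$.

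These are worst-case results, and they do not conflict with the good performance that Lim and Yuan observed on benchmark networks. They do identify a weakness of strictly improving search: it can be stopped by a very large number of partial explanations, each of which barely beats its extensions. By the proof of Theorem 4, a search that accepts an extension retaining at least a fraction $1-\delta$ of the current score can always leave a partial explanation whose posterior is at most $\delta$. Whether such a tolerance improves accuracy in practice remains to be tested.
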